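\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE\bf A polynomial system whose average exit time\\ is infinite at every disturbance level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-sum-of-squares hierarchy for approximating a maximal positively invariant set from inside is analysed under the assumption that the average exit time is finite. Degenerate systems violate this assumption, and one may hope that an additive disturbance of generic amplitude removes the degeneracy, as it does in dimension one. We show that this is false. For every $n\ge10^5$ we construct a polynomial vector field on $\R^n$ with the following property. For disturbances in a Euclidean ball of any radius $\eps\in(0,1]$, the states that can be driven out of the unit ball, but only after time $t$, have volume at least $c_\eps t^{-10^5/n}$. The average exit time is thus infinite at all these levels. The exponent is optimal up to the constant $10^5$: for every Lipschitz field the volume is $O(t^{-1/n}\log^2t)$ at almost every level.
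\end{abstract}

\section{Introduction}

Occupation measures turn the approximation of regions of attraction and of maximal positively invariant (MPI) sets into linear programs (LP), which are solved by the moment-sum-of-squares hierarchy \cite{hk14,khj14}. On an infinite horizon these measures may have infinite mass. Oustry, Tacchi and Henrion \cite{oth19} approximate the MPI set from inside by bounding the mass, and prove convergence when the average exit time is finite. A related growth condition appears in \cite{mght19}. Other convergence results require a known exponentially stable equilibrium \cite{jp21}, and general tools for rates are given in \cite{stl24}.

The assumption of \cite{oth19} is hard to check, and it fails already for $\dot x=x^2$ on $[-1,1]$. This failure is fragile: it disappears if the invariant set is required to withstand a disturbance of any positive amplitude. Such a margin is wanted in applications, and it is also what guarantees the existence of strict barrier certificates \cite{r17,l20}. For a scalar polynomial system, slow escape occurs only when the amplitude is, up to sign, a critical value of the vector field. So it is natural to expect a Sard theorem, saying that every polynomial system has finite average exit time at almost every disturbance level.

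The contributions of this paper are:
\begin{enumerate}
\item in each dimension $n\ge10^5$, a polynomial system whose average exit time from the unit ball is infinite at \emph{every} level in $(0,1]$ (Theorem \ref{thm:main});
\item the order of the slowest escape that can persist on a set of levels of positive measure, which is $t^{-\Theta(1/n)}$ for polynomial and Lipschitz fields alike (Theorems \ref{thm:upper} and \ref{thm:main});
\item for $n\ge2\cdot10^5$, a proof that the LP of \cite{oth19}, with the disturbance included, is inexact for this system at all these levels and for every mass bound (Corollary \ref{cor:lp}).
\end{enumerate}

Failures of Sard's theorem in finite smoothness go back to Whitney \cite{w35}. They were brought to Hamilton--Jacobi theory by Mather \cite{m04}; see \cite{ffr09} for positive results. A polynomial cannot have a continuum of critical values, so here the flatness has to come from the dynamics. We borrow several devices: the affine coding of stacks \cite{m90}, machines with no periodic run \cite{h66}, the analysis of perturbed machines \cite{ab01}, the Gray code description of the Tower of Hanoi \cite{hkmp13}, second order sigma-delta modulation \cite{dd03}, steering by alternating phases \cite{b95}, and the local Riemann--Hilbert problem \cite{ld53}. Machine simulation by polynomial fields is also the tool of the undecidability result \cite{k26}. In our setting the machine runs forever in a compact set, against an adversary acting on all its coordinates.

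Section \ref{sec:problem} states the problem. Section \ref{sec:main} contains the two bounds and their proofs. Section \ref{sec:lp} draws the consequence for the LP, and Section \ref{sec:concl} concludes.

\section{Problem statement}\label{sec:problem}

Let $X\subset\R^n$ be compact, let $\lambda$ be the Lebesgue measure, and consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+d(t),\qquad |d(t)|\le\eps,
\end{equation}
where $d$ is measurable and $|\cdot|$ is the Euclidean norm. Solutions are called $\eps$-trajectories. For $x\in\operatorname{int}X$, let $\tau_\eps(x)\in(0,\infty]$ be the least time in which an $\eps$-trajectory from $x$ reaches $\partial X$. By compactness of the set of trajectories, $\tau_\eps(x)$ is lower semicontinuous in $(\eps,x)$. Put
\[
X_t=\{\tau_\eps>t\},\qquad X_\infty=\{\tau_\eps=\infty\},\qquad X_\infty^c=\operatorname{int}(X)\setminus X_\infty .
\]
Then $X_\infty$ is the MPI set at level $\eps$. We study
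\[
m_\eps(t)=\lambda(X_t\setminus X_\infty),\qquad
\bar\tau_\eps=\frac1{\lambda(X)}\int_{X_\infty^c}\tau_\eps\,d\lambda=\frac1{\lambda(X)}\int_0^\infty m_\eps(t)\,dt .
\]
The number $m_\eps(t)$ is the volume error made by replacing the infinite horizon by the horizon $t$. The assumption of \cite{oth19} is $\bar\tau_0<\infty$. We ask whether a polynomial field must satisfy $\bar\tau_\eps<\infty$ for almost every $\eps$, or at least for some small $\eps$.

\section{Exit times under disturbances}\label{sec:main}

\subsection{The two bounds}

The upper bound comes from a standard loop erasure argument.

\begin{theorem}\label{thm:upper}
If $f$ is Lipschitz near $X$, then $\int_0^\infty m_\eps(t)\,d\eps=O(t^{-1/n})$ as $t\to\infty$. In particular, $m_\eps(t)=O(t^{-1/n}\log^2t)$ for almost every $\eps$.
\end{theorem}

\begin{proof}
Extend $f$ to $\R^n$ with Lipschitz constant $L$, and let $0<\eta\le1$. Cover $X$ by $O(\eta^{-n})$ disjoint cubes of diameter $\eta/(1+L)$. Let an $\eps$-trajectory $x(\cdot)$ first reach $\partial X$ at time $\tau$. Starting from $k=0$, repeat the following as long as $k\le\tau-1$. Let $k'\le\tau-1$ be the last integer for which $x(k')$ lies in the cube of $x(k)$. Follow the path
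\[
s\mapsto x(k'+s)+(1-s)(x(k)-x(k')),\qquad 0\le s\le1,
\]
which is an $(\eps+\eta)$-trajectory from $x(k)$ to $x(k'+1)$, and replace $k$ by $k'+1$. Finally, follow $x(\cdot)$ to its exit. No cube is used twice. So $\tau_\eps(x)<\infty$ implies $\tau_{\eps+\eta}(x)\le C\eta^{-n}$, with $C$ independent of $x$ and $\eps$.

For fixed $x$ and large $t$, the set $\{\eps:t<\tau_\eps(x)<\infty\}$ therefore has diameter $O(t^{-1/n})$. Fubini's theorem gives the first claim. It follows that $\sum_jj^{-2}2^{j/n}m_\eps(2^j)$ is finite for almost every $\eps$, and monotonicity in $t$ gives the second claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge10^5$ and let $X$ be the closed unit ball of $\R^n$. There is a polynomial vector field $f$ with real coefficients such that, for every $\eps\in(0,1]$, the set $X_\infty$ has nonempty interior and
\[
m_\eps(t)\ge c_\eps\,t^{-10^5/n}\qquad\text{for all }t\ge1,
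\]
with $c_\eps>0$. In particular, $\bar\tau_\eps=\infty$ for every $\eps\in(0,1]$.
\end{theorem}

The mechanism is as follows. Two angles move with velocity $(0,1)$ plus the disturbance, so their slope is at most some $\theta_\eps$. A monitor stores the digits of a number $\theta$ on the disks of an infinite Tower of Hanoi. It closes the exit forever unless the angles move with slope $\theta$ and with a prescribed phase. If $\theta$ is slightly below $\theta_\eps$, the disturbance has a little amplitude to spare. It can use this to increase a counter whose overflow opens the exit. However, a perturbation of size $e$ changes the stored numbers only by about $e^{2p}$, where $p$ is proportional to $n$. The phase condition prevents the disturbance from saving up for a large perturbation. Since $\theta$ is part of the initial state, one vector field serves all levels.

Fix an integer $p\ge24$ and put $N=2^{6p+3}$. Constants $C$ and $O(\cdot)$ may depend on $p$ and on the construction, but not on $\eps$ or on time.

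\subsection{A stack machine}

A \emph{cell} carries flags $(g,r)\in\{(1,0),(0,0),(0,1)\}$ and data
\begin{equation}\label{eq:ranges}
a\in[0,2N),\qquad b\in[0,4N),\qquad b'\in[0,8N),\qquad v\in[0,2N),
\end{equation}
where $a,b,2b',v$ are integers. A \emph{configuration} consists of a control state $(\pi_1,\nu_1)\in\Z/3\times\{0,1\}$ and three infinite stacks of cells, indexed by $\Z/3$. It obeys one rule: if a cell has $g=0$, its flag $r$ differs from that of the cell directly below.

Some cells are named \emph{disks}. Disk 1 is the top of stack $\pi_1$. Given disk $j$, with flag $g_j$, put
\begin{equation}\label{eq:decode}
\nu_{j+1}=\nu_j+g_j\bmod2,\qquad \pi_{j+1}=\pi_j+(-1)^j(\nu_{j+1}-\nu_j),
\end{equation}
with $\nu_{j+1}\in\{0,1\}$. Disk $j+1$ is the highest cell of stack $\pi_{j+1}$ not yet named. We write $a_j,b_j,\dots$ for the contents of disk $j$, and call the $2$-adic integer $\nu=\sum_j\nu_j2^{j-1}$ the \emph{date}.

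One \emph{step} consists of three operations.
\begin{enumerate}
\item If $\nu_1=0$, move the top of stack $\pi_1$ to stack $\pi_1-1$, and set $(\pi_1,\nu_1):=(\pi_1-1,1)$. If $\nu_1=1$, move the top of stack $\pi_1+(-1)^{r_1}$ to stack $\pi_1-(-1)^{r_1}$, and set $\nu_1:=0$. Flip the flag $g$ of the moved cell and give it the only admissible flag $r$.
\item If the moved cell now has $g=1$, put $\kappa=\kappa'=\kappa''=0$. Otherwise it \emph{lands} on the cell below, whose data $\hat b,\hat b',\hat v$ are updated in this order:
\begin{gather*}
\kappa=\lfloor\hat b/N\rfloor,\qquad \hat b:=\hat b-N\kappa,\qquad \hat b':=\hat b'-\tfrac34N\kappa,\\
\kappa'=\lfloor2\hat b'/N\rfloor,\qquad \hat b':=\hat b'-\tfrac12N\kappa',\qquad
\kappa''=\lfloor\hat v/N\rfloor,\qquad \hat v:=\hat v-N\kappa''.
\end{gather*}
In both cases, update the moved cell by $b:=b+a+\kappa$, then $b':=b'+b+a/2+\kappa'$ and $v:=v+\kappa''$.
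\item If disk 1 was moved, put $c=\lfloor b_1/N\rfloor$ and subtract $Nc$ from $b_1$ and from $b_1'$. Then put $c'=\lfloor2b_1'/N\rfloor$ and subtract $Nc'/2$ from $b_1'$. Otherwise put $c=c'=0$.
\end{enumerate}
The step is \emph{allowed} if $a_1=0$ and the resulting data satisfy \eqref{eq:ranges}. A \emph{run} is a sequence of allowed steps. Let $n_j\in[0,2^j)$ be the residue of $\nu-2^{j-1}$ modulo $2^j$, and define
\begin{align*}
\theta&=\sum_j(2N)^{-j}a_j,&
u&=\sum_jN^{-j}\Big(b_j+a_j\frac{n_j+1/2}{2^j}\Big),\\
v&=\sum_jN^{-j}v_j,&
U&=\sum_jN^{-j}\Big(2^jb_j'-\sum_{i=n_j}^{2^j-1}\Big(b_j+a_j\frac{i+1/2}{2^j}\Big)\Big).
\end{align*}
In each series, the terms with $j>m$ add up to $O((2/N)^m)$.

\begin{lemma}\label{lem:step}
An allowed step increases the date by $1$. If $\nu\neq-1$, it moves disk $j$, where $j$ is the first index with $\nu_j=0$, and a landing is on disk $j+1$. If $\nu=-1$, it moves no disk. Marking new values by $+$, we have
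\begin{equation}\label{eq:ident}
\theta^+=\theta,\qquad v^+=v,\qquad u^+=u+\theta-c,\qquad U^+=U+u-c'.
\end{equation}
\end{lemma}

\begin{proof}
Suppose $2\le j<\infty$. Then $g_1=\dots=g_{j-2}=0$ and $g_{j-1}=1$. So disks $1,\dots,j-1$ lie on stack $\pi_1$, and the rule on flags gives $r_1\equiv j\pmod 2$. By \eqref{eq:decode}, disk $j$ is the top of stack $\pi_1+(-1)^j$. For every finite $j\ge1$, adding $1$ to the date flips $g_j$, adds $(-1)^j$ to $\pi_j$, and leaves all other $g_i,\pi_i$ unchanged. This is what the step does. If the new $g_j$ is $0$, disk $j+1$ is directly below disk $j$. If $\nu=-1$, all disks lie on stack $\pi_1$, which the step does not touch.

Each $n_i$ increases by $1$, except that $n_j$ goes from $2^j-1$ to $0$. If we ignore the carries $\kappa,\kappa',\kappa''$ and the outputs $c,c'$, the $i$th term of $u$ increases by $(2N)^{-i}a_i$, and the $i$th term of $U$ increases by the $i$th term of $u$. This holds for $i=j$ too, by the updates of $b$ and $b'$.

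The carries cancel between disks $j$ and $j+1$. For $U$, note that $n_{j+1}=2^{j-1}$ after a landing. The inner sum then has $\frac34\cdot2^{j+1}$ terms, so the subtraction of $\frac34N\kappa$ from $\hat b'$ compensates the change of $\hat b$. In the same way, operation 3 lowers $u$ by $c$ and $U$ by $c'$.
\end{proof}

For $0\le\theta<1/(2N)$, let $\cC^\theta$ be a configuration of date $0$ whose $a_j$ are the digits of $\theta$ in base $2N$ and whose other data vanish. Its run never stops. Indeed, between two moves of disk $j\ge2$, disk $j-1$ lands on it exactly once. So before each move $b_j<N$ and $0\le b'_j<N/2$, and after it $b_j<4N$ and $b_j\le b_j'<8N$.

For any $m\ge 2$, we may also add $1$ to $v_m$ at every positive date divisible by $2^m$. At these dates disk $m$ is the $m$th cell of its stack, and $v_m<N$. The $v_j$ with $j\ge2$ stay at most $N$, and $v$ grows by $N^{-m}$ each time. So all steps remain allowed until $v_1$ reaches $N$, which it does in finite time. We call this an \emph{escape run} of depth $m$.

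\subsection{Runs with errors}

Code the cells by vectors $\sigma\in\{0,1\}^l$, with $l=24p+22$. Code a stack $\sigma_1\sigma_2\cdots$ by $\sum_i2\cdot3^{-i}\sigma_i\in[0,1]^l$, and the control state by an integer. A configuration $\cC$ thus has a code $s(\cC)\in\R^{3l+1}$. In this subsection we use the maximum norm.

The \emph{instruction} of an allowed step consists of the control state and the top two cells of each stack. There are finitely many instructions $I$. Each one determines:
\begin{itemize}
\item the outputs $c_I,c_I'$ and the number $h_I=b_1/N$, which satisfies $|u-h_I|\le7/N$;
\item a box $B_I$ containing the codes concerned, the boxes being at least $1/9$ apart;
\item an invertible affine map $G_I$ that performs the step on codes. Its linear part multiplies one stack by $3$ and another by $1/3$.
\end{itemize}
We call $I$ \emph{final} if $v_1\ge N$.

A \emph{pseudo-run} consists of instructions $I_0,\dots,I_T$ and vectors $s_0,\dots,s_{T+1}$, with $s_k$ within $1/40$ of $B_{I_k}$ for $k\le T$. Its errors are $e_k=\|s_{k+1}-G_{I_k}s_k\|$ and, for a given $\theta$, $e_{-1}=\|s_0-s(\cC^\theta)\|$.

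\begin{lemma}\label{lem:window}
Let $m\ge1$. Consider at most $2^m+1$ consecutive instructions of a pseudo-run, and suppose the errors between them are at most $10^{-4}6^{-m}$. Then they are the instructions of a run. If they start at index $0$ and also $e_{-1}\le10^{-4}6^{-m}$, they are those of the run from $\cC^\theta$.
\end{lemma}

\begin{proof}
We use induction on the length. In a run of at most $2^m+1$ steps, at most two steps move something other than disks $1,\dots,m$. So stack heights vary by at most $m+2$, and compositions of consecutive maps $G_I$ have Lipschitz constant at most $3^{m+2}$. Let $\tilde s_k$ be the error-free orbit of the first vector under the same maps. At the next index, $\tilde s_k$ is within $1/100$ of $s_k$, hence within $0.035$ of $B_{I_k}$.

Keep a record of all cells read or written so far. Each recorded cell $\sigma$ corresponds to a decomposition $R=(2\sigma+R')/3$, where $R$ and $R'$ are the parts of $\tilde s_k$ obtained by removing the recorded cells above it, and then the cell itself. When the cell is first read or created, $R'\in(-\frac12,\frac32)^l$. Pushing, popping and rewriting preserve $R'$ as long as the cell stays in place. A vector $R$ has at most one such decomposition. Hence the cells listed in $I_k$ agree with the record, and so does the control state.

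Every pair of adjacent cells read from the initial stacks has occurred in an instruction, so it obeys the rule on flags. We can therefore complete these cells to a configuration, whose run has the given instructions. For the last claim, start from $s(\cC^\theta)$, with all cells already recorded.
\end{proof}

\begin{lemma}\label{lem:flat}
To every pseudo-run one can attach configurations $\cC_0=\cC^\theta,\cC_1,\dots,\cC_{T+1}$ with the following properties. Let $\theta_k,v_k,u_k,U_k$ denote the values of $\theta,v,u,U$ at $\cC_k$. Let $D_k$ be the sum of the absolute defects in the four identities \eqref{eq:ident} between $\cC_k$ and $\cC_{k+1}$, with outputs $c_{I_k},c'_{I_k}$. Then
\[
\sum_{j=0}^kD_j\le C\sum_{j=-1}^ke_j^{2p}\qquad(0\le k\le T),
\]
and $v_{T+1}\ge1$ if $I_T$ is final.
\end{lemma}

\begin{proof}
First, $2^m$ consecutive instructions of a run determine the final date modulo $2^m$ and the final data of disks $1,\dots,m$. Indeed, the control state gives the date modulo $2$. If the date is known modulo $2^j$, we know which steps move disk $j$. One of them occurs in the window and shows $g_j$, which gives the date modulo $2^{j+1}$. The data of disk $j$ are read from the last step that moved it or landed on it. So these instructions determine $\theta,v,u,U$ up to $O((2/N)^m)$.

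If $I_0,\dots,I_{k-1}$ begin the run from $\cC^\theta$, let $\cC_k$ be the configuration this run reaches. Otherwise let $\cC_k$ be the last configuration of a run that realizes a longest possible suffix of $I_0,\dots,I_{k-1}$. The claim on $v_{T+1}$ follows, since no step lowers the entry $v$ of disk 1.

Suppose $e_j\le10^{-4}6^{-m}$ for all $j\ge-1$ with $k-2^m-1\le j\le k$. If $k\le2^m$, Lemma \ref{lem:window} gives $D_k=0$. If $k>2^m$, it gives a run with instructions $I_{k-2^m},\dots,I_k$. Comparing $\cC_k$ and $\cC_{k+1}$ with this run, we get $D_k\le C(2/N)^m$.

If the supposition holds for all $m$, then $D_k=0$. Otherwise take the first $m\ge1$ for which it fails. Then $D_k\le C(2/N)^{m-1}$, and $e_j>10^{-4}6^{-m}$ for some $j$ with $0\le k-j\le2^m+1$. Since $N/2\ge4\cdot36^p$, this gives $D_k\le Ce_j^{2p}(1+k-j)^{-2}$. Now sum over $k$.
\end{proof}

\subsection{The vector field}

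We first define a rational field, in three stages, and then make it polynomial. Write $E(\psi)=e^{2\pi i\psi}$.

\paragraph{Angles.}
For $j=0,1$ take complex variables $\zeta_j,P_j$. Define $\psi_j$ by $E(\psi_j)=\zeta_j/\bar\zeta_j$, lifted continuously along trajectories. Put $Z_j=P_jE(-\psi_j)$ and $\omega_j=j+\im Z_j$, and let
\[
\dot\zeta_j=(\pi i\omega_j+1-|\zeta_j|^2)\zeta_j,\qquad
\dot P_j=(2\pi i\omega_j-1)P_j+\frac{E(\psi_j)}{2\pi}.
\]
Let $d_{P_j}$ and $d_{\zeta_j}$ be the corresponding components of the disturbance. Put $d_j=\im(E(-\psi_j)d_{P_j})$, $d_{\psi_j}=\pi^{-1}\im(d_{\zeta_j}/\zeta_j)$ and $H_j=\psi_j+\im Z_j$. Direct differentiation gives
\begin{equation}\label{eq:angles}
\begin{aligned}
\dot\psi_j&=\omega_j+d_{\psi_j},\\
\dot Z_j&=\tfrac1{2\pi}-Z_j+E(-\psi_j)d_{P_j}-2\pi iZ_jd_{\psi_j},\\
\dot H_j&=j+d_j+(1-2\pi\re Z_j)d_{\psi_j}.
\end{aligned}
\end{equation}
The \emph{phase} $\phi$ is $\psi_1$ modulo $1$. One turn of the phase will be one step of the machine.

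\paragraph{Registers.}
A variable $z\in\mathbb C$, with $\dot z=S$ defined below, moves among \emph{punctures}. The fixed punctures are $z_0=-10$, $z_1=-20$, $1$, $2$, and distinct integers $z_I\ge3$, one for each instruction. The moving punctures are $z_j+E(\psi_j)$, $j=0,1$. For each positive puncture, fix a loop from $0$ in $\{\re z>-1\}$ that approaches it through the upper half-plane, circles it once positively, and returns.

Consider the equation
\begin{equation}\label{eq:fuchs}
\frac{ds}{dz}=\sum_I\frac{A_I(s)}{z-z_I},\qquad s\in\mathbb C^{3l+1},
\end{equation}
where the $A_I$ are complex affine maps. The map from $(A_I)$ to the tuple of monodromies along our loops is analytic, and its differential at $0$ is $2\pi i$ times the identity. So its image contains a neighbourhood of the identity tuple. Each $G_I$ has a logarithm in the affine group. Hence we can choose an integer $M$ and maps $A_I$ such that $M$ turns about $z_I$ have monodromy exactly $G_I$, for every $I$.

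Put $W_j=E(\psi_j)/(z-z_j)$. The \emph{registers} are $s$, $\Lambda_0,\Lambda_1\in\mathbb C$ and $y\in\R$, with
\begin{align}
\dot s&=S\sum_I\frac{A_I(s)}{z-z_I},\qquad\qquad
\dot\Lambda_j=F_j:=\omega_j-\frac{S}{2\pi i(z-z_j)},\notag\\
\dot y&=\re\Big[\frac{(\omega_1\Lambda_0-\omega_0\Lambda_1)S}{2\pi i(z-1)}-\frac{\omega_1S}{2\pi i(z-2)}
-\frac{\omega_1\Lambda_0F_0W_0}{W_0-1}+\frac{\omega_0\Lambda_1F_1W_1}{W_1-1}\Big].\label{eq:y}
\end{align}
Together these form a real affine system $\dot\varrho=\mathbf A\varrho+\mathbf a$ in $\R^{6l+7}$. To keep it bounded we write $\varrho=V'/V_0$ and use the state variable $V=(V_0,V')$, with
\[
\dot V=(0,\mathbf AV'+\mathbf aV_0)+K_1(1-|V|^2)V .
\]

For each instruction choose a smooth path $\gamma_I(\phi)$, equal to $0$ for $\phi\notin(\frac12,\frac9{10})$, that does the following in order. Here $\eta=(\log2)/2\pi$.
\begin{enumerate}
\item It follows the loop about $1$ once, the loop about $2$ exactly $c'_I$ times, and the loop about $z_I$ exactly $M$ times.
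\item It goes along the real axis to $z_0+2$. In the coordinate $z=z_0+E(\chi)$, it moves horizontally from $\chi=-i\eta$ to $h_I-i\eta$, once positively around the rectangle $|\re\chi-h_I|\le\frac12$, $|\im\chi|\le\eta$, and horizontally to $c_I-i\eta$. It then returns to $0$.
\item It goes to $z_1+2$, passing above the disc $|z-z_0|\le2$. It does the same about $z_1$, with the current phase in place of $h_I$ and with $1$ in place of $c_I$. It returns to $0$ the way it came.
\end{enumerate}
If $\psi_0$ is within $1/4$ of $h_I$ modulo $1$, then $\gamma_I(\phi)$ stays at distance more than $3\rho_0$ from all punctures, for some fixed small $\rho_0>0$.

\paragraph{Steering.}
For $z$ near $0$, let $\hat s$ be the result of continuing $s$ from $z$ to $0$ by \eqref{eq:fuchs}. For phases $\phi\in[-\frac1{10},\frac12]$, the \emph{wide guard} of $I$ is the set of conditions
\[
\operatorname{dist}(\re\hat s,B_I)\le\tfrac1{40},\qquad
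\operatorname{dist}(\psi_0-h_I,\Z)\le\tfrac18,\qquad
|\im\hat s|,\ |\Lambda_0|,\ |\Lambda_1-\phi|,\ |y|\le2C_1 .
\]
The \emph{narrow guard} is obtained by halving these bounds. The constant $C_1$ is fixed in Section \ref{sec:proof} and depends only on the machine and the paths. The wide guards are pairwise disjoint.

Number the instructions $1,2,\dots$, and choose two continuous functions of the state. The bounded function $\mathrm{Code}$ equals $I$ near the wide guard of $I$. The function $\mathrm{Bad}\in[0,1]$ equals $0$ near the narrow guards, and equals $1$ outside a compact subset of the interiors of the wide guards. Let $\chi_1\ge0$ be a bump function of the phase, supported in $[0.05,0.25]$. Let $\varphi_I$ be bump functions with disjoint supports, equal to $1$ on $[I-\frac14,I+\frac14]$. With a real selector $\beta$ and a real latch $\ell$, consider the model equations
\begin{align*}
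\dot\beta&=K\chi_1(\phi)(\mathrm{Code}-\beta),\\
\dot\ell&=\ell(1-\ell)(2\ell-1)+K\chi_1(\phi)\,\mathrm{Bad}\cdot(1-\ell),\\
\dot z&=\sum_I\varphi_I(\beta)\big(\gamma_I'(\phi)+\gamma_I(\phi)\big)-z,
\end{align*}
where $K$ is large. Add a restoring term for large $|\beta|$. Within distance $2\rho_0$ of a puncture, modify $\dot z$ so that at distance $\rho_0$ it points away from the puncture with speed $10$.

Let $\mathcal T$ be the compact set on which
\begin{gather*}
\tfrac12\le|\zeta_j|,|V|\le2,\qquad |Z_j-\tfrac1{2\pi}|\le\tfrac1{10},\qquad -\tfrac14\le\ell\le\tfrac54,
\end{gather*}
$|\beta|$ and $|z|$ are at most a large constant, and $z$ is at distance at least $\rho_0$ from the punctures. Replace the three model right-hand sides by polynomials that approximate them uniformly on $\mathcal T$. The third polynomial is $S$. For a close approximation and large $K_1$, the field points strictly inward on each face of $\mathcal T$.

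\paragraph{Polynomial form.}
The field obtained so far is $F/Q$, where $F$ is polynomial and $Q=Q(\zeta_0,\zeta_1,z)$ is a polynomial that is positive on $\mathcal T$. Add a real variable $\rho$, put $\mu=1-\rho Q$, and replace the field by
\[
\tilde F=\rho(2-\rho Q)F=(1-\mu^2)F/Q,\qquad
\dot\rho=-\rho^2\,\nabla Q\cdot\tilde F+K_2\rho\mu .
\]
Then $\dot\mu=-\mu\big(K_2(1-\mu)+\rho\nabla Q\cdot\tilde F\big)$, up to terms linear in the components of $d$ along $\zeta_0,\zeta_1,z,\rho$. For large $K_2$, the bracket is at least $1$ when $|\mu|\le\frac12$. We add this last condition to the definition of $\mathcal T$. Equations \eqref{eq:angles} now hold up to $O(\mu^2)$.

Finally, add an exit coordinate $q$, on which nothing else depends:
\[
\dot q=-q+100R_0\,\mathrm{Fire}.
\]
Here $R_0$ exceeds $10$ plus the largest norm in $\mathcal T$. The polynomial $\mathrm{Fire}$ approximates, within $1/(100R_0)$, a continuous function with values in $[0,1]$. This function vanishes unless $\phi\in[0.27,0.45]$, $\ell<\frac12$, and $\beta$ is within $\frac13$ of a final instruction. It equals $1$ when $\phi\in[0.3,0.4]$, $\ell\le\frac14$, and $\beta$ is within $\frac14$ of a final instruction.

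The dimension is now $144p+154$. Further coordinates may be added with $\dot x_i=-x_i$. Until the final rescaling, $X$ is the ball of radius $R_0$. We take $\eps\le\eps_0$, where $\eps_0$ is chosen after all other constants. Then $\mathcal T$ is forward invariant for all $\eps$-trajectories, and from $\mathcal T$ the set $X$ can be left only through $q$.

\subsection{Estimates along trajectories}

Call a state \emph{ready} if it is within distance $\eps$ of a state that satisfies a narrow guard, has $|Z_j-\frac1{2\pi}|\le\eps$, $|\zeta_j|=|V|=\beta=1$ and $z=\ell=q=\psi_1=\mu=0$, and has all added coordinates equal to $0$. Along an $\eps$-trajectory from a ready state, $Z_j-\frac1{2\pi}$ and $\mu$ are $O(\eps)$. So $\dot\psi_j=j+O(\eps)$. Let $t_0=0$, and for $k\ge1$ let $t_k$ be the time at which $\psi_1=k$. We say that the trajectory is \emph{legal up to $T$} if for each $k\le T$ it satisfies at time $t_k$ the wide guard of some instruction $I_k$.

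\begin{lemma}\label{lem:steer}
If the polynomial approximation is close enough and $\eps_0$ is small enough, every $\eps$-trajectory from a ready state has the following properties.
\begin{enumerate}
\item[(i)] If it is legal up to $T$, then on $[t_k,t_{k+1}]$, for $k\le T$, the registers are $O(1)$ and $z$ is within any prescribed small distance of $\gamma_{I_k}(\phi)$.
\item[(ii)] If it reaches $\partial X$, then for some $T$ it is legal up to $T$, the instruction $I_T$ is final, and the exit occurs after $t_T$.
\item[(iii)] If it satisfies narrow guards at $t_0,\dots,t_T$ and $I_T$ is final, it reaches $\partial X$.
\end{enumerate}
\end{lemma}

\begin{proof}
All deviations from the model equations are uniformly as small as we wish. We argue by induction on $k$. At time $t_k$, the variable $z$ is near $0$ and the registers are bounded by a constant determined by the guards and the paths. During the phases $[0,\frac12]$ all paths vanish. So $z$ stays near $0$, the functions $S,\omega_0,F_0$ are small, and the quantities in the guards vary as little as we wish.

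Suppose the wide guard of $I_k$ holds at $t_k$. Then $\mathrm{Code}=I_k$ on the support of $\chi_1$. So $\beta$ is within $\frac18$ of $I_k$ at phase $0.25$, and stays within $\frac14$ for the rest of the step. Hence $z-\gamma_{I_k}(\phi)$ solves a stable linear equation with a small input. In particular $z$ keeps away from the punctures, and the registers stay bounded. This proves (i).

Suppose instead that no wide guard holds at $t_k$. Then $\mathrm{Bad}=1$ on the support of $\chi_1$, so $\ell\ge\frac34$ at phase $0.25$. The interval $[\frac34,\frac54]$ is forward invariant for $\ell$, so the model for $\mathrm{Fire}$ vanishes from then on. It also vanishes during every legal step that is not final. As long as it has vanished, $|q|\le2$. This proves (ii).

In case (iii), $\mathrm{Bad}=0$ on the support of $\chi_1$, so $|\ell|\le\frac14$ throughout. During step $T$ the variable $q$ then exceeds $R_0$.
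\end{proof}

For $\bar d=(\bar d_0,\bar d_1)\in\R^2$ with $|\bar d|\le\eps$, we also write $\bar d$ for the disturbance with $d_{P_j}=i\bar d_jE(\psi_j)$ and all other components zero. Put
\[
\bar Z_j=\tfrac1{2\pi}+i\bar d_j,\qquad \bar\omega_j=j+\bar d_j,\qquad \Delta=(Z_0-\bar Z_0,\ Z_1-\bar Z_1,\ \mu),
\]
\[
\bar e_k=\sup_{[t_k,t_{k+1}]}|\Delta|+\int_{t_k}^{t_{k+1}}|d-\bar d|\,dt=O(\eps).
\]
Along a legal trajectory write $c_k=c_{I_k}$, $c_k'=c'_{I_k}$ and $s_k=\re\hat s(t_k)$. Choose the lift with $|\psi_0(0)-h_{I_0}|\le\frac18$, and put $h_k=\psi_0(t_k)-\sum_{j<k}c_j$.

\begin{lemma}\label{lem:simulate}
If the trajectory is legal up to $T$, then $(I_k,s_k)$ is a pseudo-run with $e_k\le C\bar e_k$ for $0\le k\le T$. Moreover $|h_k-h_{I_k}|\le\frac18$, and
\begin{equation}\label{eq:ystep}
y(t_{k+1})-y(t_k)=\bar\omega_1(h_k-c'_k)+\Xi_{k+1}-\Xi_k+O(\bar e_k)
\end{equation}
for a bounded sequence $\Xi_k$. A disturbance that changes only the register $s$ does not contribute to the error in \eqref{eq:ystep}.
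\end{lemma}

\begin{proof}
Along the actual path of $z$, the register $s$ solves \eqref{eq:fuchs} up to a forcing term $O(|d-\bar d|)$. By Lemma \ref{lem:steer}(i), this path, closed by segments to $0$, is homotopic in $\mathbb C\setminus\{z_I\}_I$ to $M$ turns about $z_{I_k}$. Its monodromy is the real map $G_{I_k}$. This bounds $e_k$.

As $e_k=O(\eps)$, Lemma \ref{lem:window} shows that $I_k,I_{k+1}$ are consecutive instructions of a run. So $|h_{I_{k+1}}-h_{I_k}+c_k|\le3/N$. Thus $h_k-h_{I_k}$ changes by less than $\frac14$ in one step. By the guards it stays within $\frac18$ of $\Z$, so it stays in $[-\frac18,\frac18]$.

Let $L_j$ be the continuous determination of $(2\pi i)^{-1}\log W_j$ that initially has $\re L_j$ close to $\psi_j$. The path $\gamma_I$ winds $c_I$ times about $z_0$ and once about $z_1$. So at time $t_k$ we have $\re L_0\approx h_k$ and $\re L_1\approx0$. The offsets $o_j=\Lambda_j-L_j$ are therefore bounded, and they vary by $O(\bar e_k)$ during the step. So does $\bar\omega_1\psi_0-\bar\omega_0\psi_1$.

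In \eqref{eq:y}, freeze these three quantities at $t_k$, and replace $\omega_j$ by $\bar\omega_j$, $S\,dt$ by $dz$, and $F_j\,dt$ by $dL_j$. This changes the increment of $y$ by $O(\bar e_k)$ and turns it into a sum of contour integrals.

In the first term, $\bar\omega_1\Lambda_0-\bar\omega_0\Lambda_1$ is now a constant plus a real combination of the functions $(2\pi i)^{-1}\log(z-z_j)$. Since $1-z_j>0$, the loop about $1$ contributes the real part
\[
\bar\omega_1h_k+\re(\bar\omega_1o_0-\bar\omega_0o_1).
\]
The loops about $z_j$ contribute nothing to the real part. To see this, let
\[
B(z)=\frac1{2\pi i}\log\frac{1-z}{1-z_j},
\]
which is holomorphic for $\re z<1$ and vanishes at $z_j$. Integrating by parts, the integral of $(2\pi i)^{-1}\log(z-z_j)\,dB$ over a loop from $0$ in this half-plane is its winding number about $z_j$ times $B(0)$. This is purely imaginary. The second term of \eqref{eq:y} contributes $-\bar\omega_1c_k'$.

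The last two terms are multiples of the integrals of
\[
\frac{(L_j+o_j)E(L_j)}{E(L_j)-1}\,dL_j,
\]
whose poles are the integers. By the construction of $\gamma_I$, the path of $L_j$ is homotopic to a path in the upper half-plane with one positive loop about $0$ inserted. This loop contributes $o_j$. So the offsets cancel against those of the first term.

What remains comes from the segments joining $z(t_k)$ and $z(t_{k+1})$ to $0$, and from primitives on the upper half-plane. Up to $O(\bar e_k)$, it is the difference of the values at $t_{k+1}$ and $t_k$ of one smooth function $\Xi$ of the bounded quantities $(z,L_j,o_j)$. The discrepancy due to $\psi_1(0)\ne0$ is absorbed in $\Xi_0$. The register $s$ does not occur in this computation.
\end{proof}

We now choose $\bar d$ so as to maximize the slope $\bar\omega_0/\bar\omega_1$. Put
\[
\theta_\eps=\frac{\eps}{\sqrt{1-\eps^2}},\qquad d^*=\big(\eps\sqrt{1-\eps^2},\,-\eps^2\big).
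\]
The next lemma shows that every departure from $d^*$ causes a loss that cannot be recovered.

\begin{lemma}\label{lem:fuel}
Take $\bar d=d^*$. There is a constant $K_3$ such that, for $\eps\le\eps_0$ and along $\eps$-trajectories from ready states, the function
\[
\Phi=\psi_0-\theta_\eps\psi_1+\im(Z_0-\bar Z_0)-\theta_\eps\im(Z_1-\bar Z_1)+K_3|\Delta|^2
\]
is nonincreasing. The losses $w_k=\Phi(t_k)-\Phi(t_{k+1})$ satisfy $\bar e_k^{\,2}\le Cw_k$ and $w_k\le C\eps$.
\end{lemma}

\begin{proof}
Since $|d|\le\eps=|d^*|$ and $\theta_\eps\ge\eps$,
\[
d_0-\theta_\eps d_1-\theta_\eps=\frac{\theta_\eps}{\eps^2}\big(d\cdot d^*-\eps^2\big)\le-\frac{|d-d^*|^2}{2\eps}.
\]
We have $1-2\pi\re Z_j=O(|\Delta|)$ and $d_{\psi_j}=O(|d-d^*|)$. So \eqref{eq:angles} and the equation for $\mu$ give
\begin{align*}
\frac{d}{dt}(H_0-\theta_\eps H_1)&\le-\frac{|d-d^*|^2}{2\eps}+C|\Delta|^2+C|d-d^*|^2,\\
\frac{d}{dt}|\Delta|^2&\le-|\Delta|^2+C|d-d^*|^2 .
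\end{align*}
Choose $K_3=C+1$, and then $\eps_0$ small. This gives $\dot\Phi\le-|\Delta|^2-|d-d^*|^2$. As $|\dot\Delta|\le C(|\Delta|+|d-d^*|)$ and a step lasts about one time unit, we get $\bar e_k^{\,2}\le Cw_k$. Finally, $|\dot\Phi|\le C\eps$.
\end{proof}

The last lemma is elementary. It will be applied with $\xi_k$ equal to the lead of the angles over the phase prescribed by the machine.

\begin{lemma}\label{lem:time}
For every $C_0\ge1$ there are $\bar w,c>0$ with the following property. Let $0<\delta\le\bar w$ and $w_0,\dots,w_{T-1}\in[0,\bar w]$, and put $S_k=\delta^p+\sum_{j<k}w_j^p$. Let $\xi_0,\dots,\xi_T$ satisfy $|\xi_k|\le C_0$ and $|\xi_0|\le\delta$. Suppose that, whenever $k<k'$ and $S_{k'}\le1$,
\begin{equation}\label{eq:hyp}
\Big|\xi_{k'}-\xi_k+\sum_{k\le j<k'}w_j\Big|\le C_0(k'-k)S_{k'},\qquad
\Big|\sum_{k\le j<k'}\xi_j\Big|\le C_0\Big(1+\sum_{k\le j<k'}\sqrt{w_j}\Big).
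\end{equation}
If $S_T\ge1/C_0$, then $T\ge c\,\delta^{-p^2/4}$.
\end{lemma}

\begin{proof}
Let $\sigma\le\frac12$, put $L=\lceil\sigma^{-2/3}\rceil$, and suppose $S_{k'}\le2\sigma$. Consider a window of $L$ steps in $[0,k']$. By the first inequality in \eqref{eq:hyp}, $\xi$ is nonincreasing on it up to an error $O(\sigma^{1/3})$, and $\sum w_j=O(1)$. By the second and Cauchy--Schwarz, the mean of $\xi$ over it is $O(L^{-1/2})=O(\sigma^{1/3})$.

Hence $\xi_k\ge-C\sigma^{1/3}$ if $k+L\le k'$, and $\xi_k\le C\sigma^{1/3}$ if $L\le k\le k'$. Use the first inequality again. It gives $w_k\le C\sigma^{1/3}$ for $L\le k<k'-L$, and $\sum_{j<k}w_j\le\delta+C\sigma^{1/3}$ for $k\le\min(L,k'-L)$. Therefore, for $k_1\le k_2\le k'-L$,
\begin{equation}\label{eq:growth}
S_{k_2}-S_{k_1}\le(2\delta)^p+C(k_2-k_1+1)\sigma^{p/3}.
\end{equation}

Fix a small $\sigma_0<1/C_0$. Put $\sigma_j=2^{-j}\sigma_0$ and $T_j=\max\{k:S_k\le\sigma_j\}$, so that $T_0<T$. We claim that
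\[
T_j-T_{j+1}\ge\sigma_j^{-p/4}\qquad\text{as long as }\sigma_j\ge2^{p+3}\delta^p .
\]
For $j=0$ this follows from $(T_0+1-T_1)\bar w^p\ge\sigma_0/2$, if $\bar w$ is small. Suppose it holds for $j-1$. Then \eqref{eq:growth} applies with $\sigma=\sigma_j$, $k'=T_{j-1}$, $k_1=T_{j+1}$ and $k_2=T_j+1$. Its left side is at least $\sigma_j/2$, so $T_j-T_{j+1}+2\ge\sigma_j^{1-p/3}/C$. Since $p/3-1\ge p/4+1$ and $\sigma_0$ is small, the claim follows. The last admissible $j$ gives $T\ge(2^{p+4}\delta^p)^{-p/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix $\eps\in(0,\eps_0]$ and let $\delta>0$ be small compared with $\eps$. Put
\[
\theta=\theta_\eps-\delta^p,\qquad d^\theta=\big(\theta(1-\eps^2),\,-\eps^2\big).
\]
Then $0<\theta<1/(2N)$ and $|d^\theta|<\eps$, and the slope of $d^\theta$ is $\theta$. Let $x^\delta$ be the ready state with
\begin{gather*}
|\zeta_j|=|V|=\beta=1,\qquad z=\ell=q=\psi_1=\mu=y=0,\qquad Z_j=\tfrac1{2\pi}+id^\theta_j,\\
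s=s(\cC^\theta),\qquad \Lambda_j=L_j,\qquad \psi_0=u(\cC^\theta)+\delta\theta,
\end{gather*}
and with all added coordinates equal to $0$. We show that every point of a ball of radius $c_\eps\delta$ about $x^\delta$ can exit, and that none can exit quickly.

\paragraph{Exit is possible.}
From $x^\delta$, apply $(1-\delta)d^\theta$ for one time unit, and $d^\theta$ afterwards. Then $\mu$ and the offsets $o_j$ remain zero, and the vectors $\hat s(t_k)$ are the exact codes of the run from $\cC^\theta$ as long as the trajectory is legal. By \eqref{eq:angles}, $H_0-\theta H_1$ decreases by exactly $\delta\theta$ and then stays constant, while the $Z_j$ return exponentially to their initial values. With \eqref{eq:ident}, this gives
\[
\sum_k|h_k-u_k|=O(\eps),\qquad \sum_k\bar e_k=O(\eps),
\]
where $\bar d=d^\theta$. By \eqref{eq:ystep} and \eqref{eq:ident},
\[
y(t_k)=\bar\omega_1(U_k-U_0)+\Xi_k-\Xi_0+O(\eps).
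\]
As the offsets vanish, $U$, $\Xi$ and the $\Lambda_j$ have bounds that depend only on the machine and the paths. We take $C_1$ larger than the resulting bounds. By induction, the trajectory then satisfies a narrow guard at every $t_k$.

The amplitude $\eps-|d^\theta|>0$ is still unused. Adding $1$ to $v_m$ at a date divisible by $2^m$ changes the code by $O(3^{-m})$. This change of $\hat s$ can be made exactly during the phases $[0,0.05]$, by a disturbance on $V$ of size $O(3^{-m})$ that affects no other register. For large $m$ it fits within the unused amplitude. It does not change $\theta$, $u$, $U$ or the estimates above. So the trajectory follows an escape run through narrow guards, and it exits by Lemma \ref{lem:steer}(iii).

Call this trajectory $\bar x$. On $[0,1]$ its disturbance has norm at most $(1-\delta)\eps$. Hence, if $|x-x^\delta|\le c_\eps\delta$ with $c_\eps$ small, the path $\bar x(t)+(1-t)(x-x^\delta)$ is an $\eps$-trajectory on $[0,1]$. It joins $\bar x$ at time $1$, so $\tau_\eps(x)<\infty$.

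\paragraph{Exit is slow.}
Take any $\eps$-trajectory from this ball that reaches $\partial X$. Its initial state is ready. By Lemma \ref{lem:steer}(ii), it is legal up to some $T$ with $I_T$ final, and it exits after $t_T\ge T/2$. Apply Lemmas \ref{lem:simulate} and \ref{lem:fuel} with $\bar d=d^*$. They give a pseudo-run with $e_k\le C\bar e_k\le C\sqrt{w_k}$, and $e_{-1}\le\delta$ if $c_\eps$ is small. With $S_k$ as in Lemma \ref{lem:time}, Lemma \ref{lem:flat} yields
\[
\sum_{j<k}D_j\le CS_k,\qquad |\theta_k-\theta_\eps|\le CS_k,\qquad 1\le v_{T+1}\le CS_{T+1}.
\]
Define
\[
\xi_k=\Phi(t_k)+\theta_\eps k-\sum_{j<k}c_j-u_k\qquad(0\le k\le T+1).
\]
Then $\xi_k=h_k-u_k+O(\sqrt{w_k})$ for $1\le k\le T$. All $\xi_k$ are $O(1)$, and $|\xi_0|\le\delta\theta+Cc_\eps\delta+C\delta^p\le\delta$. By the identity for $u$,
\[
\xi_{k+1}-\xi_k=(\theta_\eps-\theta_k)-w_k+O(D_k),
\]
which gives the first inequality in \eqref{eq:hyp}.

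For the second, sum \eqref{eq:ystep} over $k\le j<k'$. As $y$ and $\Xi$ are bounded, $\sum(h_j-c_j')=O(1+\sum\sqrt{w_j})$. By the identity for $U$, $\sum(u_j-c_j')=O(1+S_{k'})$. Subtracting gives the second inequality.

The constant $C_0$ obtained in this way does not depend on $\eps$. So $w_k\le C\eps\le\bar w$ if $\eps_0$ is small. Lemma \ref{lem:time} now gives $T+1\ge c\,\delta^{-p^2/4}$.

\paragraph{Conclusion.}
For every small $\delta$ we have found a ball of radius $c_\eps\delta$ on which $c\,\delta^{-p^2/4}\le\tau_\eps<\infty$. After changing $c_\eps$, this gives
\[
m_\eps(t)\ge c_\eps\,t^{-4n/p^2}\qquad(t\ge1).
\]
Given $n\ge10^5$, take $p=\lfloor(n-154)/144\rfloor\ge n/150$, and add contracting coordinates to reach dimension $n$. Then $4n/p^2\le10^5/n$. The interior points of $\mathcal T$ with $\ell>\frac34$, and with $q$ and the added coordinates small, never exit. So $X_\infty$ has nonempty interior. Rescaling space and time turns $X$ into the unit ball and $\eps_0$ into $1$. \hfill$\square$

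\section{Consequence for the linear program}\label{sec:lp}

With the disturbance included, the dual LP of \cite{oth19} with mass bound $T$ has the value
\[
d^T=\inf\int_X(w+uT)\,d\lambda .
\]
The infimum is over $u\ge0$, $v\in C^1(X)$ and $w\in C^0(X)$ such that
\[
\nabla v\cdot(f+d)\le u\ \text{ on }X\text{ for all }|d|\le\eps,\qquad
w\ge\max(0,v+1)\ \text{ on }X,\qquad v\ge0\ \text{ on }\partial X .
\]
Its sum-of-squares tightenings approximate $d^T$. The convergence analysis of \cite{oth19} rests on the equality $d^T=\lambda(X^c_\infty)$ for $T$ large enough.

\begin{corollary}\label{cor:lp}
Let $n\ge2\cdot10^5$, and let $f$ be the field of Theorem \ref{thm:main}. For every $\eps\in(0,1]$ there is $c>0$ such that
\[
d^T\le\lambda(X_\infty^c)-c\,T^{-2\cdot10^5/n}\qquad\text{for all }T\ge1 .
\]
In particular, no value of $T$ makes the LP exact.
\end{corollary}

\begin{proof}
Fix $t>0$. For small $\eta>0$, let $\tau^\eta(x)$ be the least time in which an $(\eps+\eta)$-trajectory from $x$ comes within distance $\eta$ of the complement of $\operatorname{int}X$. By compactness, $\tau^\eta\uparrow\tau_\eps$ on $\operatorname{int}X$ as $\eta\downarrow0$.

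The function $\min(\tau^\eta,t)$ decreases at rate at most $1$ along $(\eps+\eta)$-trajectories. Small translates of $\eps$-trajectories near $X$ are such trajectories. So a fine enough mollification $\varphi$ of this function satisfies $-\nabla\varphi\cdot(f+d)\le1$ on $X$, vanishes on $\partial X$, and takes values in $[0,t]$. The triple $(u,v,w)=(1/t,\,-\varphi/t,\,1-\varphi/t)$ is therefore feasible. Let the mollification radius, and then $\eta$, tend to $0$. We obtain
\[
d^T\le\int_X\Big(1-\frac{\min(\tau_\eps,t)}t\Big)d\lambda+\frac{T\lambda(X)}t
\le\lambda(X_\infty^c)-m_\eps(t)+\frac{T\lambda(X)}t .
\]
Put $\alpha=10^5/n\le\frac12$ and take $t$ to be a large multiple of $T^{1/(1-\alpha)}$. By Theorem \ref{thm:main}, the gap is at least $c\,T^{-\alpha/(1-\alpha)}\ge c\,T^{-2\alpha}$. The last claim follows since $d^T$ is nondecreasing in $T$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} also limits any method that approximates $X_\infty$ by the finite horizon sets $X_t$. For our field, volume accuracy $\delta$ requires a horizon of order at least $\delta^{-n/10^5}$, whichever level in $(0,1]$ is chosen. By Theorem \ref{thm:upper}, a horizon $\delta^{-n-o(1)}$ suffices for every Lipschitz field at almost every level.
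\end{remark}

\section{Conclusions}\label{sec:concl}

A finite average exit time cannot be obtained by adding a robustness margin and choosing its size generically. In high dimension, one polynomial system can escape slowly at all disturbance levels in $(0,1]$. Polynomial structure improves the worst exponent by at most a constant factor over Lipschitz regularity.

The example is far too large for numerical experiments. We have not optimized its dimension, its degree is not explicit, and its coefficients are only known to be real. The smallest dimension in which the phenomenon occurs remains open. The construction also relies on exact identities, so it does not decide whether the average exit time is finite when the vector field itself, and not only the level, is chosen at random.

\end{document}
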